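\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{xcolor}
\usepackage{mdframed}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=purple]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\mdfdefinestyle{res}{linecolor=white,backgroundcolor=black!4}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cfg}{\mathsf{cfg}}
\newcommand{\Id}{\mathbf{I}}

\title{A Short Proof of the R\'enyi Correction to Classifier-Free Guidance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Classifier-free guidance (CFG) is often motivated as a sampler for the data
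distribution tilted by a power $w>1$ of a likelihood. Moufad et al.\ showed that
the CFG score differs from the score of the noised tilted distribution by the
gradient of a R\'enyi divergence, and that this gradient is $O(\sigma^2)$ at
small noise level $\sigma$. They obtain the rate by expanding three scores
separately. We prove the same theorem, under the same assumptions, without
expanding any score. The divergence extends smoothly to negative $\sigma$, stays
nonnegative, and vanishes at $\sigma=0$. This zero is therefore double at every
point of space, and the gradient inherits it. The argument computes no Gaussian
moment. A variant needs only one derivative of the data density instead of
three, and gives the leading coefficient, which does not depend on that density.
\end{abstract}

\section{Introduction}

Diffusion models \cite{ho2020,song2021} generate samples by following the scores
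of noised versions of a data distribution. Classifier-free guidance (CFG)
\cite{ho2022} strengthens the effect of a context by extrapolating from the
unconditional score past the conditional one. At zero noise, the result is the
score of the data distribution tilted by a power of the likelihood. Tilting and
noising do not commute, however, and CFG does not in general sample from the
tilted distribution \cite{bradley,chidambaram}.

Moufad, Janati, Durmus, Ghorbel, Moulines and Olsson \cite{moufad} quantified
the error in the score. Their main theorem has two parts: the error is $w-1$
times the gradient of a R\'enyi divergence between two denoising posteriors
\cite[Proposition~1]{moufad}, and this gradient is $O(\sigma^2)$ as
$\sigma\to0$ \cite[Proposition~2]{moufad}. The theorem is the basis of their
Gibbs-like sampler, which applies strong guidance only at low noise. The first
part is an application of Bayes' rule, and all the analysis is in the second.

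\paragraph{Contributions.}
We give a self-contained proof of both parts
(Propositions~\ref{prop:score} and~\ref{prop:rate}) in about half a page. For
the first part we only shorten the known computation. For the second, we replace
the asymptotic analysis by H\"older's inequality and the vanishing of a
derivative at an interior minimum.

The rest of the paper consists of by-products, on which this proof does not
rely. We find the leading coefficient, for data densities that are only $C^1$
(Proposition~\ref{prop:sharp}); in that setting the score-by-score estimate of
\cite{moufad} is false (Example~\ref{ex:rough}). We deduce that, under the same
assumptions, the CFG marginals are those of a diffusion model only when the
likelihood is constant (Corollary~\ref{cor:ddm}). Lastly, we recover the
two-noise-level identity of \cite{moufad} and prove that its correction also
vanishes, which is stated there without proof (Proposition~\ref{prop:two}).

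\section{Background}

\paragraph{Diffusion models.}
Let $p_0$ be a probability distribution on $\R^d$, let
$Z\sim\mathcal N(0,\Id)$, and write $q_\sigma(\cdot|y)$ for the density of
$y+\sigma Z$, $\sigma>0$. A denoising diffusion model (DDM) for $p_0$ is driven
by the scores $\nabla\log p_\sigma$ of the marginals
$p_\sigma(x)\coloneqq\int q_\sigma(x|y)\,p_0(\dd y)$. Throughout, $\nabla$ acts
on the space variable $x$.

\paragraph{Conditional and tilted DDMs.}
Fix a context $c$ with measurable likelihood $g\coloneqq g_0(c|\cdot)\ge0$, and
a guidance scale $w>1$. The conditional and tilted targets are
$\pi_0(\dd y|c)\propto g(y)\,p_0(\dd y)$ and
$\pi_0(\dd y|c;w)\propto g(y)^w\,p_0(\dd y)$. With the convention $g^0=1$, set
\begin{equation}\label{eq:F}
F_a(\sigma,x)\coloneqq\int g(y)^a\,q_\sigma(x|y)\,p_0(\dd y),
\qquad a\in\{0,1,w\}.
\end{equation}
As functions of $x$, the three noised marginals are then
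\[
p_\sigma=F_0,\qquad \pi_\sigma(\cdot|c)\propto F_1,\qquad
\pi_\sigma(\cdot|c;w)\propto F_w .
\]
The unconditional and conditional denoising posteriors are
\begin{equation}\label{eq:post}
p_{0|\sigma}(\dd y|x)\coloneqq\frac{q_\sigma(x|y)}{F_0(\sigma,x)}\,p_0(\dd y),
\qquad
\pi_{0|\sigma}(\dd y|x,c)\coloneqq
\frac{g(y)\,q_\sigma(x|y)}{F_1(\sigma,x)}\,p_0(\dd y).
\end{equation}

\paragraph{Classifier-free guidance (CFG).}
In place of $\nabla\log\pi_\sigma(\cdot|c;w)$, CFG uses
$w\nabla\log\pi_\sigma(\cdot|c)+(1-w)\nabla\log p_\sigma$. This is the score of
\[
\pi^{\cfg}_\sigma(\cdot|c;w)\propto F_1^{\,w}F_0^{\,1-w}.
\]

\section{The R\'enyi correction}

\paragraph{Tilted scores.}
For probability measures with densities $u$ and $v>0$ with respect to a measure
$\lambda$, the R\'enyi divergence of order $w$ \cite{vanerven} is
$\mathsf R_w(u\lambda\,\|\,v\lambda)\coloneqq
(w-1)^{-1}\log\int u^wv^{1-w}\,\dd\lambda$. Following \cite{moufad}, put
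\[
\cR_\sigma(x)\coloneqq
\mathsf R_w\big(\pi_{0|\sigma}(\cdot|x,c)\,\big\|\,p_{0|\sigma}(\cdot|x)\big).
\]
Let $\cQ_k$ be the class of strictly positive $C^k$ functions on $\R^d$ whose
derivatives of order $k$ grow at most polynomially. Integrating along segments
shows that such a function and its lower derivatives grow at most polynomially
too. We use two assumptions.
\begin{itemize}
\item[(\textbf{A1})] $0<\int g^w\,\dd p_0<\infty$.
\item[(\textbf{A2})] $p_0$ has a density, also written $p_0$, and
$p_0,\,g,\,g^w\in\cQ_3$.
\end{itemize}
Assumption (A1) says exactly that the tilted target exists, and it implies the
condition $0<\int g\,\dd p_0<\infty$ displayed in \cite{moufad}. Assumption (A2)
is the hypothesis of \cite[Proposition~2]{moufad}, as made precise in
Appendix~A.2 there. The next two propositions are the theorem of Moufad et al.

\begin{mdframed}[style=res]
\begin{proposition}\label{prop:score}
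Under \textup{(A1)}, for all $\sigma>0$ and $x\in\R^d$,
\[
\nabla\log\pi_\sigma(x|c;w)
=\nabla\log\pi^{\cfg}_\sigma(x|c;w)+(w-1)\nabla\cR_\sigma(x).
\]
\end{proposition}
\end{mdframed}

\begin{mdframed}[style=res]
\begin{proposition}\label{prop:rate}
Under \textup{(A2)}, for every $x\in\R^d$,
\[
\nabla\cR_\sigma(x)=O(\sigma^2)\qquad\text{as }\sigma\to0 .
\]
\end{proposition}
\end{mdframed}

The proofs are in Appendices~\ref{app:expr} and~\ref{app:approx}. The idea of
the second is to treat $\sigma$ as a real multiplier of the noise, so that
$\sigma=0$ becomes an interior point of its range. The divergence is
nonnegative on both sides of this point and zero at it, so it has no linear
term. As this holds for every $x$, the gradient has none either.

\paragraph{Rough data densities.}
The nonnegativity survives if the data density and the likelihood are perturbed
at different noise levels. We may therefore differentiate in the noise level of
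the likelihood alone, which saves two derivatives of $p_0$.

\begin{mdframed}[style=res]
\begin{proposition}\label{prop:sharp}
Let $p_0\in\cQ_1$ and $g,g^w\in\cQ_3$. Then, locally uniformly in $x$,
\[
\nabla\cR_\sigma(x)=\frac{w\sigma^2}{2}\,\nabla\|\nabla\log g(x)\|^2+o(\sigma^2)
\qquad\text{as }\sigma\to0 .
\]
\end{proposition}
\end{mdframed}

In particular, the exponent $2$ is sharp. Under these weaker assumptions, the
individual scores need not converge at rate $\sigma^2$.

\begin{example}\label{ex:rough}
Let $d=1$ and $p_0(y)\propto\exp(-y^2+y|y|^{1/2})$. Then
$p_0'(y)=(-2y+\tfrac32|y|^{1/2})\,p_0(y)$, so $p_0\in\cQ_1$ and $p_0'(0)=0$. By
dominated convergence, as $\sigma\to0$,
\[
(\log p_\sigma)'(0)-(\log p_0)'(0)
=\frac{\E\,p_0'(\sigma Z)}{\E\,p_0(\sigma Z)}
\sim\tfrac32\,\sigma^{1/2}\,\E|Z|^{1/2}.
\]
Nevertheless, $\nabla\cR_\sigma(0)=O(\sigma^2)$ whenever $g,g^w\in\cQ_3$.
\end{example}

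The leading coefficient also gives the following statement, which contains the
Gaussian counterexample of \cite[Example~1]{moufad}.

\begin{mdframed}[style=res]
\begin{corollary}\label{cor:ddm}
Assume \textup{(A1)}, $p_0\in\cQ_1$ and $g,g^w\in\cQ_3$. There is a probability
measure $\mu$ with
$\pi^{\cfg}_\sigma(\cdot|c;w)=\mu*\mathcal N(0,\sigma^2\Id)$ for all $\sigma>0$
if and only if $g$ is constant.
\end{corollary}
\end{mdframed}

\paragraph{Two noise levels.}
Fix $\delta>0$, let $\alpha\coloneqq\sqrt{w/(1+\delta)}$ and
$\beta\coloneqq\sqrt{(w-1)/\delta}$, and put
\[
\cR^\delta_\sigma(x)\coloneqq
\mathsf R_w\big(\pi_{0|\alpha\sigma}(\cdot|x,c)\,\big\|\,
p_{0|\beta\sigma}(\cdot|x)\big).
\]
The identity below is \cite[Proposition~4]{moufad}; we add the rate.

\begin{mdframed}[style=res]
\begin{proposition}\label{prop:two}
Under \textup{(A1)}, for all $\sigma>0$ and $x\in\R^d$,
\[
\nabla\log\pi_\sigma(x|c;w)
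=w\nabla\log\pi_{\alpha\sigma}(x|c)+(1-w)\nabla\log p_{\beta\sigma}(x)
+(w-1)\nabla\cR^\delta_\sigma(x).
\]
Under \textup{(A2)}, $\nabla\cR^\delta_\sigma(x)=O(\sigma^2)$ as $\sigma\to0$,
for every $x\in\R^d$.
\end{proposition}
\end{mdframed}

Propositions~\ref{prop:sharp} and~\ref{prop:two} and Corollary~\ref{cor:ddm}
are proved in Appendix~\ref{app:ext}.

\section{Related works}

\paragraph{Exact scores of tilted distributions.}
Lu et al.\ \cite[Theorem~3.1]{lu} express the score of a noised tilted
distribution through a posterior expectation. Zhang, Zhang and Gu
\cite[Section~4.3]{zhang} point out that CFG places the exponent outside this
expectation, whereas the exact score places it inside. The reading of the
difference as a R\'enyi divergence is due to \cite{moufad}. Our proof of
Proposition~\ref{prop:score} is their computation without the normalizing
constants, and we claim no new idea for it.

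\paragraph{Low-noise expansions.}
The only earlier proof of Proposition~\ref{prop:rate} that we know is the
original one. It rests on \cite[Lemma~1]{moufad}, which says that Gaussian
smoothing moves the score of a function in $\cQ_3$ by $O(\sigma^2)$. There the
smoothed score is written as $\sigma^{-2}$ times a ratio of integrals. The
numerator is expanded to third order and the denominator to second order, using
Gaussian moments up to order four, and the quotient is expanded in turn. The
lemma is then applied to three densities, whose limiting scores cancel.

That lemma can be shortened in a standard way, by moving the gradient under the
convolution and expanding the heat semigroup; see
\cite[Proposition~F.1]{rawal} for a higher-order expansion of this kind. Our
proof shares one routine step with this shortcut, differentiation under an
expectation. It then dispenses with the lemma altogether: no score is
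approximated and no moment is evaluated. Even $\E Z=0$ is not used, although
without it the individual scores would in general move at order $\sigma$.
Example~\ref{ex:rough} shows that the two methods differ for Gaussian noise as
well, since a variant of ours applies where the lemma fails.

The principle behind our proof is classical. A smooth divergence vanishes to
second order where its arguments coincide, which is how the Fisher metric
arises \cite{amari,vanerven}. What we add is its application to a signed noise
level, for all $x$ at once.

\paragraph{Inconsistency of CFG.}
That CFG misses the tilted target was proved for specific models in
\cite{bradley,chidambaram}. The squared difference between the conditional and
unconditional scores, whose zero-noise value is $\|\nabla\log g\|^2$, is known
to govern this failure. It appears in the Feynman--Kac weights of
\cite{skreta}, in the R\'enyi divergence between the noised marginals
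\cite[Theorem~1]{metzer}, and in the defect of the CFG marginals in the heat
equation \cite[Appendix~A.3]{liu}. The last work notes that normalization cannot
remove a defect that varies in space. Geyfman et al.\
\cite[Section~4.2]{geyfman} show that tempering and noising a likelihood do not
commute unless it is constant. The coefficient in Proposition~\ref{prop:sharp}
and Corollary~\ref{cor:ddm} are close relatives of these results.

\section{Conclusion}

The R\'enyi correction to CFG is quadratic in the noise level because it is the
gradient of a nonnegative function that vanishes identically at zero noise. This
proves the theorem of \cite{moufad} and shows that the rate requires little
smoothness of the data density. As in \cite{moufad}, the estimates are local in
$x$ and concern exact scores of strictly positive densities. They do not bound
the bias of the Gibbs-like sampler, whose Gaussian analysis
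\cite[Proposition~3]{moufad} we have not revisited.

\appendix
\section{Proofs}

\subsection{The score identity}\label{app:expr}

\begin{proof}[Proof of Proposition~\ref{prop:score}]
By (A1), each $F_a(\sigma,\cdot)$ is the Gaussian convolution of a finite
nonzero measure, hence positive and smooth. Insert the densities
\eqref{eq:post} into the definition of $\mathsf R_w$. Since
$(gq_\sigma)^wq_\sigma^{1-w}=g^wq_\sigma$, we get
\begin{equation}\label{eq:key}
e^{(w-1)\cR_\sigma}=\frac{F_w}{F_1^{\,w}F_0^{\,1-w}} .
\end{equation}
The numerator is proportional to $\pi_\sigma(\cdot|c;w)$ and the denominator to
$\pi^{\cfg}_\sigma(\cdot|c;w)$. Apply $\nabla\log$.
\end{proof}

Formula \eqref{eq:key} needs only $0<F_a<\infty$. It therefore also holds,
without (A1), when $g$ is positive and of polynomial growth.

\subsection{The low-noise rate}\label{app:approx}

\begin{proof}[Proof of Proposition~\ref{prop:rate}]
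Put $f_a\coloneqq p_0\,g^a$. The substitution $y=x-\sigma z$ in \eqref{eq:F}
gives
\begin{equation}\label{eq:signed}
F_a(\sigma,x)=\E\,f_a(x-\sigma Z),
\end{equation}
and we use this formula to define $F_a$ for all real $\sigma$. By (A2) and the
product rule, the derivatives of $f_a$ of orders $0$ to $3$ grow at most
polynomially. Those of the integrand in $(\sigma,x)$ are thus bounded, locally
uniformly, by a polynomial in $\|Z\|$. By dominated convergence, the positive
functions $F_a$ are $C^3$ on $\R\times\R^d$, and so is
\[
H\coloneqq\log F_w-w\log F_1+(w-1)\log F_0 .
\]
By \eqref{eq:key}, $H(\sigma,\cdot)=(w-1)\cR_\sigma$ for $\sigma>0$.

Since $f_1=f_w^{1/w}f_0^{1-1/w}$, H\"older's inequality gives $H\ge0$, with
equality at $\sigma=0$, where $F_a=f_a$. So $\sigma=0$ minimizes $H(\cdot,x)$
over $\R$, and
\[
H(0,x)=\partial_\sigma H(0,x)=0\qquad\text{for every }x\in\R^d .
\]
Differentiating these two identities in $x$ shows that the $C^2$ function
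$\sigma\mapsto\nabla H(\sigma,x)$ vanishes at $0$ together with its derivative.
It is therefore $O(\sigma^2)$.
\end{proof}

This completes the proof of the theorem of \cite{moufad}.

\subsection{Extensions}\label{app:ext}

We write $\ell\coloneqq\log g$ when $g$ is positive.

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
For $s,t\in\R$ and $x\in\R^d$, let
\[
G_a(s,t,x)\coloneqq\E\big[p_0(x-sZ)\,g(x-tZ)^a\big],\qquad
K\coloneqq\log G_w-w\log G_1+(w-1)\log G_0 .
\]
By \eqref{eq:key} and \eqref{eq:signed},
$K(\sigma,\sigma,x)=(w-1)\cR_\sigma(x)$ for $\sigma>0$. A derivative of order at
most two in $t$ and at most one in $x$ falls at most once on $p_0$ and at most
three times on $g^a$. By dominated convergence, all such derivatives of $G_a$,
and hence of $K$, exist, are continuous in $(s,t,x)$, and do not depend on the
order of differentiation.

H\"older's inequality again gives $K\ge0$. Equality holds at $t=0$, because
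$G_a(s,0,x)=g(x)^aG_0(s,0,x)$. Thus $K$ and $\partial_tK$ vanish on $\{t=0\}$,
and so do their gradients in $x$. Taylor's formula in $t$, with $s=\sigma$ held
fixed, yields
\[
(w-1)\nabla\cR_\sigma(x)
=\int_0^\sigma(\sigma-t)\,\nabla\partial_t^2K(\sigma,t,x)\,\dd t
=\frac{\sigma^2}{2}\,\nabla\partial_t^2K(0,0,x)+o(\sigma^2).
\]
The remainder is locally uniform in $x$ because $\nabla\partial_t^2K$ is
continuous. Finally, $\E Z=0$ and $\E ZZ^\top=\Id$ give
\[
\partial_t^2\log G_a(0,0,\cdot)=\frac{\Delta(g^a)}{g^a}
=a\,\Delta\ell+a^2\|\nabla\ell\|^2 .
\]
The terms linear in $a$ cancel in $K$, which leaves
$\partial_t^2K(0,0,\cdot)=w(w-1)\|\nabla\ell\|^2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ddm}]
If $g$ is constant, take $\mu=p_0$. Conversely, suppose that $\mu$ exists, and
let $u_\sigma\coloneqq F_1(\sigma,\cdot)^wF_0(\sigma,\cdot)^{1-w}$. By
\eqref{eq:signed}, $u_\sigma\to p_0g^w$ pointwise as $\sigma\to0$. By H\"older's
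inequality, $u_\sigma\le F_w(\sigma,\cdot)$, so $\int u_\sigma\le\int p_0g^w$.
With Fatou's lemma this gives $\int u_\sigma\to\int p_0g^w$. The densities
$\pi^{\cfg}_\sigma(\cdot|c;w)$ therefore converge to $\pi_0(\cdot|c;w)$
pointwise, and in $L^1$ by Scheff\'e's lemma. They also converge weakly to
$\mu$, so $\mu=\pi_0(\cdot|c;w)$.

It follows that $\pi^{\cfg}_\sigma(\cdot|c;w)=\pi_\sigma(\cdot|c;w)$ for all
$\sigma>0$. Proposition~\ref{prop:score} gives $\nabla\cR_\sigma=0$, and then
Proposition~\ref{prop:sharp} shows that $\|\nabla\ell\|$ equals a constant $m$.
The field $\nabla\ell$ is bounded and $C^1$, so the equation
$y'=\nabla\ell(y)$, $y(0)=0$, has a solution for all $t\ge0$. This solution
satisfies $\|y(t)\|\le mt$ and $g(y(t))=g(0)\,e^{m^2t}$. Since $g$ grows at most
polynomially, $m=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:two}]
Because $w/\alpha^2-(w-1)/\beta^2=1$, we have
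$q_{\alpha\sigma}^{\,w}\,q_{\beta\sigma}^{\,1-w}=\kappa\,q_\sigma$ with
$\kappa\coloneqq(\beta^{w-1}/\alpha^w)^d$. The computation that gave
\eqref{eq:key} now gives
\[
(w-1)\cR^\delta_\sigma(x)
=\log\kappa+\log F_w(\sigma,x)-w\log F_1(\alpha\sigma,x)
+(w-1)\log F_0(\beta\sigma,x).
\]
Taking gradients proves the identity. Under (A2), formula \eqref{eq:signed}
extends the right-hand side to a $C^3$ function on $\R\times\R^d$, equal to the
constant $\log\kappa$ at $\sigma=0$. This function is even in $\sigma$, since
$Z$ and $-Z$ have the same law. Its gradient in $x$ is thus an even $C^2$
function of $\sigma$ that vanishes at $0$, and so is $O(\sigma^2)$.
\end{proof}

\end{document}
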